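# Smoothed Complexity of the Complementarity Active-Set Algorithm from a Worst-Case Starting Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, the number of pivots of the complementarity active-set algorithm is studied for mathematical programs with equilibrium constraints (MPEC) whose objective and constraint functions are linear. Every entry of the data receives Gaussian noise, and the starting vertex is the worst one for the perturbed problem. Problems with $\nu$ inequalities and a positive definite complementarity matrix are constructed on which, with probability at least $0.9$, every pivot rule needs $2^{\Omega(\nu^{1/3})}$ pivots. This holds for all noise levels up to a fixed inverse polynomial in $\nu$. Under the same conditions on the noise and the starting vertex, the bound is also obtained for the simplex method with the rules of Dantzig and Bland. Conversely, for bounded data and inverse polynomial noise, it is shown that with high probability all polynomially conditioned runs have $2^{O(\nu^{1/3}\log\nu)}$ pivots. The exponent $1/3$ is therefore exact for such runs.

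**Keywords** Complementarity · Equilibrium constraints · Active-set algorithm · Simplex method · Smoothed analysis

## 1 Introduction

In a mathematical program with equilibrium constraints (MPEC), some of the variables must solve a complementarity problem that depends on the remaining ones. Bilevel programs are the best known source of these problems, and the general theory is presented in [1]. We consider the linear case

$$\text{(MPEC)}\quad \min\quad f(x)=c^Tx,\qquad x=(y,z), \tag{1a}$$

$$\text{s.t.}\quad w=q+Mz+Ny,\qquad y\in K_y=\{y:\ b+Ay\ge0\}, \tag{1b}$$

$$z\ge0,\qquad w\ge0,\qquad z^Tw=0, \tag{1c}$$

where $z,w\in\mathbb R^n$ and $y\in\mathbb R^m$. For $n=0$, this is a linear program.

The complementarity active-set algorithm (CASET) of Júdice, Sherali, Ribeiro and Faustino [2] computes a strongly stationary point without leaving the feasible set. It terminates finitely under a nondegeneracy assumption, and it needed few iterations in the experiments of [2]. Related methods are described in [3–5].

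The objective of this paper is to decide whether this efficiency can be proved for typical data. A good worst-case bound is not to be expected, since pivoting methods have exponential examples [6, 7] and finding a local solution of a linear bilevel program is NP-hard [8]. The usual remedy is the smoothed analysis of Spielman and Teng [9], in which each entry of the data receives Gaussian noise of standard deviation $\sigma$. In that model, the shadow vertex simplex method is polynomial in the dimensions and in $1/\sigma$; see [10, 11] for sharper upper and lower bounds. Similarly, local search for the maximum cut problem is polynomial, for every pivot rule and every starting point, when all the weights of a complete graph are perturbed [12]. Superpolynomial smoothed lower bounds are known for policy iteration [13] and for the 3-FLIP algorithm [14], but in those results the noise preserves the sparsity of the instance.

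Here the zero entries are perturbed as well. We prove three results, where $\nu$ is the number of inequalities in (1) and the unperturbed data lie in $[-2,2]$.

(i) There are problems (1) with $M$ positive definite such that, for every $\sigma$ up to a fixed inverse polynomial in $\nu$, with probability at least $0.9$ the perturbed problem has a vertex from which *every* pivot rule needs $2^{\Omega(\nu^{1/3})}$ pivots (Theorem 4.1).

(ii) The same holds for linear programs under Dantzig's rule, which is the rule of CASET, and under Bland's rule (Theorem 4.2).

(iii) For every problem (1) and inverse polynomial $\sigma$, with high probability all polynomially conditioned runs have $2^{O(\nu^{1/3}\log\nu)}$ pivots (Theorem 5.2). These are the runs whose basis inverses are polynomially bounded and whose released multipliers have at least inverse polynomial size. The long pivot sequences in (i) and (ii) are of this kind.

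To our knowledge, (i) and (ii) are the first superpolynomial lower bounds for these methods under a perturbation of all the data. As in [12], the worst starting point is chosen after the perturbation. We prove that a bad vertex exists, not that a particular initialization procedure returns it.

The closest earlier idea is due to Michel and Scott [14], who use Lueker's theorem on random subset sums [15] to tune perturbed quantities one at a time. Under dense noise, a whole block of the simplex tableau must be tuned at once, and this block depends nonlinearly on the basis. For this purpose we adapt the second moment method used in number partitioning and vector balancing [16, 17].

The algorithm and the perturbation model are described in Sect. 2. Section 3 shows how a choice of active constraints can cancel the perturbation. The lower bounds are established in Sect. 4. The upper bound and some concluding remarks are given in Sect. 5.

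## 2 Complementarity Active-Set Algorithm and Perturbation Model

Let $d=n+m$ and $\hat x=(1,x)$. We write the inequalities $z_i\ge0$, $w_i\ge0$ and those of $K_y$ in the form

$$\ell_i(x)=a_i^T\hat x\ge0,\qquad i=1,\dots,\nu.$$

The inequalities $z_i\ge0$ are called *sign constraints*. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $|\cdot|_\infty$ for the largest absolute entry. Positive definite matrices need not be symmetric.

**Perturbation Model** All the entries of $c,q,M,N,A,b$ belong to $[-2,2]$, and an independent $\mathcal N(0,\sigma^2)$ variable is added to each of them.

Thus all the vectors $a_i$ are perturbed, except those of the sign constraints, which are distinct unit vectors. With probability one, any $d$ gradients $\nabla\ell_i$ are then linearly independent and no $d+1$ constraints vanish at the same point. Hence the nondegeneracy assumption of [2] holds, and we use this without further mention. A *vertex* is a feasible point with $d$ active constraints. From a vertex, the algorithm proceeds as follows.

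**Complementarity Active-Set Algorithm for a Linear Objective**

Step 1. *Optimality Conditions*
Write $c=\sum\lambda_i\nabla\ell_i$, where the sum is over the active constraints. An active constraint is *releasable* if it belongs to $K_y$ or if its complementary constraint is also active. If $\lambda_i\ge0$ for all releasable $i$, stop with a strongly stationary point.

Step 2. *Determination of Search Direction*
Choose a releasable $i$ with $\lambda_i<0$. Let $\Delta x$ be the direction that increases $\ell_i$ by one and leaves the other active constraints unchanged. Note that $c^T\Delta x=\lambda_i$.

Step 3. *Update of Iterate*
Move along $\Delta x$ until another constraint becomes active, and return to Step 1. If none does, the problem is unbounded.

One pass through these steps is a *pivot*, and a sequence of consecutive pivots is a *run*. A *pivot rule* is any way of making the choice in Step 2. CASET chooses the most negative multiplier. Its line search may divide an edge into several steps, so it performs at least one iteration per pivot.

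A run is called *$\chi$-regular* if, at each of its vertices, the matrix of active gradients has an inverse of norm at most $\chi$, and each released constraint has $\lambda_i\le-1/\chi$.

## 3 Cancellation of the Perturbation

In this section, we show that a suitable face of the feasible set can be almost unaffected by the noise in a given group of constraints. We begin with a result on Gaussian matrices.

Let $J=Qh$, divide $\{1,\dots,J\}$ into $Q$ groups of size $h$, and let $g(j)$ be the group of $j$. For $s\in\{-1,1\}^J$, let $s^g$ agree with $s$ on group $g$ and vanish elsewhere. Define

$$\Psi_s=\begin{bmatrix}s/\sqrt J&0&\cdots&0\\0&s^1/\sqrt h&\cdots&s^Q/\sqrt h\\0&0&\cdots&0\end{bmatrix},$$

where the last block has any fixed number of rows. The columns are orthonormal and are numbered $0,\dots,Q$.

**Theorem 3.1** *Let $h\ge8r$, $0<\varepsilon\le1$ and $0<\delta\le1/4$. For each $s$, let $\Phi_s$ be a fixed matrix with $\|\Phi_s-\Psi_s\|\le\delta$. Let $G$ have $r$ rows and independent standard Gaussian entries. Then $|G\Phi_s|_\infty\le\varepsilon$ for some $s$, except with probability at most*

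$$r(Q+1)(10\delta+2\varepsilon^2)+\frac{4rQ}{h}+2Qe^{-h/8}(2/\varepsilon)^{2r}. \tag{2}$$

*Proof* Put $\beta=(2\varepsilon/\sqrt{2\pi})^r$, so that $(\varepsilon/2)^r\le\beta\le1$. Let $\Theta$ have $a$ linearly independent columns and least singular value $\sigma_{\min}$. The rows of $G\Theta$ are independent Gaussian vectors with covariance $\Theta^T\Theta$. Bounding their density on a cube gives

$$\exp\Big(-\frac{ra\varepsilon^2}{2\sigma_{\min}^2}\Big)\le\frac{\Pr(|G\Theta|_\infty\le\varepsilon)}{\beta^a\det(\Theta^T\Theta)^{-r/2}}\le1. \tag{3}$$

Let $\mathcal A_s$ be the event $|G\Phi_s|_\infty\le\varepsilon$. The singular values of $\Phi_s$ lie in $[1-\delta,1+\delta]$, so

$$\Pr(\mathcal A_s)\ge\beta^{Q+1}e^{-r(Q+1)(\delta+\varepsilon^2)}. \tag{4}$$

Now consider two sign vectors $s,s'$. Columns of $\Psi_s$ and $\Psi_{s'}$ with different numbers are orthogonal. Let $\rho_g$ be the inner product of the two columns with number $g$. Then $\rho_0$ is the mean of $\rho_1,\dots,\rho_Q$. Let $\mathcal C$ consist of the indices $g\ge1$ with $|\rho_g|\le1/2$, together with the index $0$ if all $g\ge1$ have this property.

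Form $\Theta$ from $\Phi_s$ and the columns $\mathcal C$ of $\Phi_{s'}$, and form $\Theta_0$ in the same way from $\Psi_s$ and $\Psi_{s'}$. Then

$$\det(\Theta_0^T\Theta_0)=\prod_{g\in\mathcal C}(1-\rho_g^2),$$

and the singular values of $\Theta_0$ are at least $1/\sqrt2$. Since $\|\Theta-\Theta_0\|\le\sqrt2\,\delta$, each singular value of $\Theta$ is at least $1-2\delta\ge e^{-4\delta}$ times the corresponding one of $\Theta_0$. Furthermore, $(1-\rho^2)^{-1/2}\le e^{\rho^2}$ for $|\rho|\le1/2$, and $\rho_0^2\le\sum_{g\ge1}\rho_g^2$. Hence (3) gives

$$\Pr(\mathcal A_s\cap\mathcal A_{s'})\le\beta^{2(Q+1)}e^{8r(Q+1)\delta}\prod_{g=1}^QF(\rho_g), \tag{5}$$

where $F(\rho)=e^{2r\rho^2}$ for $|\rho|\le1/2$ and $F(\rho)=\beta^{-2}$ otherwise. The factor $\beta^{-2}$ accounts for the omission of both column $g$ and column $0$.

If $s,s'$ are independent and uniform, then $\rho_1,\dots,\rho_Q$ are independent means of $h$ random signs. They satisfy $\mathbb Ee^{\lambda\rho_g}\le e^{\lambda^2/(2h)}$ for all real $\lambda$, and so $\Pr(|\rho_g|>1/2)\le2e^{-h/8}$. With an independent standard Gaussian variable $U$,

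$$\mathbb Ee^{2r\rho_g^2}=\mathbb Ee^{2\sqrt r\,U\rho_g}\le\mathbb Ee^{2rU^2/h}=(1-4r/h)^{-1/2}\le1+4r/h.$$

Thus $\mathbb EF(\rho_g)\le1+4r/h+2e^{-h/8}\beta^{-2}$.

Let $Z$ count the events $\mathcal A_s$ that occur, and let $\pi_0$ be the quantity (2). By (4), (5) and the Cauchy–Schwarz inequality,

$$\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-\pi_0}\ge1-\pi_0,$$

and this completes the proof. □

Note that $\Phi_s-\Psi_s$ may depend on $s$ in an arbitrary way. This is what allows the theorem to be applied to a simplex tableau.

Until the end of Sect. 4, $k$ is a sufficiently large integer, $L$ is an integer with $128\le L\le k$, and

$$h=Lk^2,\qquad\Lambda=k^5,\qquad Y=k^{10},\qquad\varepsilon=8^{-k},\qquad0<\sigma\le k^{-\kappa}.$$

We write $O^*(a)$ for a quantity of norm at most $k^Ca$, where $C$ is an absolute constant that does not depend on $\kappa$. Only finitely many such constants occur, and $\kappa$ is an absolute constant chosen sufficiently large in terms of them. We repeatedly use the following consequence of the Neumann series. If the data and the inverse of a square linear system are $O^*(1)$, then a change of $O^*(\sigma)$ in the data changes the inverse and the solution by $O^*(\sigma)$.

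The two problems of Sect. 4 have the following structure.

**Switch Structure** There are at most $7Lk^3$ constraints, and $r\le2k$ of the perturbed ones are called *core rows*. The variables are the *core variables* $\zeta_1,\dots,\zeta_Q$, where $Q\le k+1$, and the *switch variables* $\eta_j$, $v_j$ and possibly $u_j$, for $j\le J=Qh$. For each $s\in\{-1,1\}^J$, certain constraints other than the core rows are set to zero. These *switch equations* form a square system in the switch variables. Before the perturbation, this system has an inverse of size $O^*(1)$, and its solution has the form

$$\eta_j=Ys_j,\qquad v_j=\Lambda(s_j\zeta_{g(j)}\pm4),\qquad u_j=0\ \text{ or }\ u_j=4+\zeta_{g(j)}, \tag{6}$$

where the alternatives depend only on $s_j$.

**Theorem 3.2** *For a problem with the switch structure, the following two statements hold with probability at least $1-9/L$:*

(i) *No entry of the data is perturbed by more than $k\sigma$.*

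(ii) *There is an $s$ such that, at every solution of the perturbed switch equations with $|\zeta|_\infty\le4$, the perturbed and unperturbed values of each core row differ by at most $\varepsilon$.*

*Proof* Statement (i) fails with probability $O^*(e^{-k^2/2})$. Let $\sigma G$ be the perturbation of the core rows. We condition on all the other perturbations and suppose that they are at most $k\sigma$ in absolute value.

The solutions of the perturbed switch equations are then $\hat x=\Pi_s(1,\zeta)$, where $\Pi_s$ does not depend on $G$ and is within $O^*(\sigma)$ of the matrix given by (6). Order its rows as $\eta$, $v$ and the rest. Let $\Phi_s$ be obtained by dividing column $0$ by $Y\sqrt J$ and the other columns by $\Lambda\sqrt h$.

Apart from $O^*(\sigma)$, column $0$ of $\Phi_s-\Psi_s$ has norm at most $9\Lambda/Y$, and each other column has norm at most $2/\Lambda$. Hence

$$\|\Phi_s-\Psi_s\|\le9k^{-5}\sqrt{k+2}+O^*(\sigma)\le k^{-4}.$$

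We apply Theorem 3.1 with $\delta=k^{-4}$. Since $h\ge128k^2$ and $(2/\varepsilon)^{2r}\le e^{12k^2}$, the quantity (2) is at most

$$\frac{24(k+2)}{k^3}+\frac{8(k+1)}{Lk}+2(k+1)e^{-4k^2}=\frac{8+o(1)}{L},$$

where $L\le k$ has been used. Finally, if $|G\Phi_s|_\infty\le\varepsilon$ and $|\zeta|_\infty\le4$, then

$$|\sigma G\hat x|_\infty\le\sigma\varepsilon\,(Y\sqrt J+4Q\Lambda\sqrt h)\le\varepsilon,$$

which is statement (ii). □

## 4 Lower Bounds on the Number of Pivots

Theorem 3.2 reduces inverse polynomial noise to exponentially small noise on one face. We now place a long path on that face and ensure that the algorithm follows it.

### 4.1 Problems with a Positive Definite Matrix

Let $Q=k+1$ and write $t=\zeta_{k+1}$. The variables of (1) are $y=(t,\eta)$ and $z=(\zeta_1,\dots,\zeta_k,u,v)$. Put

$$\theta=1-1/k,\qquad H=\Lambda\sqrt h,\qquad\gamma=1/(8kH^2),$$

and define the affine functions

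$$\xi_1=t,\qquad\xi_{i+1}=\theta(2\zeta_i-\xi_i)-(\theta/2)^i,\qquad\alpha_j=4\eta_j/Y+\zeta_{g(j)}.$$

The unperturbed problem is

$$\min\quad -t-\frac1{2J\Lambda}\sum_{j=1}^Jv_j, \tag{7a}$$

$$\text{s.t.}\quad 0\le\zeta_i\ \perp\ w_i=\zeta_i-\xi_i\ge0,\qquad i\le k, \tag{7b}$$

$$0\le u_j\ \perp\ w_j'=\gamma(u_j-\alpha_j)\ge0,\qquad j\le J, \tag{7c}$$

$$0\le v_j\ \perp\ w_j''=\gamma^2\big(v_j-\Lambda(2u_j-\alpha_j)\big)\ge0,\qquad j\le J, \tag{7d}$$

$$1\pm t/2\ge0,\qquad1\pm\eta_j/Y\ge0,\qquad j\le J. \tag{7e}$$

Its data lie in $[-2,2]$, and $\nu=6J+2k+2\le7Lk^3$. The block (7b) is a damped variant of Murty's triangular example [7].

The core rows are $w_1,\dots,w_k$. The switch equations for $s$ are

$$1-s_j\eta_j/Y=0,\qquad w_j''=0,\qquad w_j'=0\ \text{ if }s_j=1,\qquad u_j=0\ \text{ if }s_j=-1.$$

They can be solved successively for $\eta$, $u$ and $v$, and they give $v_j=\Lambda s_j\alpha_j=\Lambda(4+s_j\zeta_{g(j)})$. So problem (7) has the switch structure.

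**Theorem 4.1** *There is an absolute constant $\kappa$ with the following property. Let $k$ be sufficiently large, $128\le L\le k$ and $0<\sigma\le k^{-\kappa}$. With probability at least $1-9/L$, the perturbed problem* (7) *has a positive definite matrix $M$, a compact set $K_y$, and a vertex from which all pivot rules produce the same run. This run has at least $2^{k-1}$ pivots and is $k^\kappa$-regular.*

*Proof* We assume the two statements of Theorem 3.2 and proceed in four parts.

(i) *Positive definiteness.* Let $M_0$ be the unperturbed matrix of the block (7b). For $\zeta\in\mathbb R^k$, put $\xi_1=0$, $\phi_i=2\zeta_i-\xi_i$ and $\xi_{i+1}=\theta\phi_i$. Then $\zeta=(\phi+\xi)/2$, $M_0\zeta=(\phi-\xi)/2$ and $\|\xi\|\le\theta\|\phi\|$. Therefore

$$4\zeta^TM_0\zeta=\|\phi\|^2-\|\xi\|^2\ge(1-\theta^2)\|\phi\|^2\ge\|\zeta\|^2/k.$$

The unperturbed $M$ is block triangular. Without the factors $\gamma$ and $\gamma^2$, its three off-diagonal blocks have norm at most $H$. For $z=(\zeta,u,v)$, it follows that

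$$z^TMz\ge\frac{\|\zeta\|^2}{4k}+\frac\gamma2\big(\|u\|^2-H^2\|\zeta\|^2\big)+\gamma^2\Big(\frac{\|v\|^2}2-H^2\|\zeta\|^2-H^2\|u\|^2\Big)\ge\frac{\gamma^2}2\|z\|^2.$$

After the perturbation, this bound holds with $\gamma^2/4$. Hence the complementarity problem has a unique solution $z(y)$, which is continuous in $y$ [18].

Furthermore, on the perturbed $K_y$, the number $R=\max(|t|/2,|\eta|_\infty/Y)$ satisfies $R\le1+O^*(\sigma)(1+R)$. So $K_y$ is compact.

(ii) *The arcs.* For any $s$, let $\Gamma_s$ be the set of feasible points at which the $J$ perturbed bounds $1-s_j\eta_j/Y\ge0$ are active. These equations determine $\eta$ as an affine function of $t$. The two bounds on $t$ then define an interval $[t_-,t_+]$ with $t_\pm=\pm2+O^*(\sigma)$. On this interval $\eta=Ys+O^*(\sigma)$, so the opposite bounds on $\eta$ are inactive. Thus $\Gamma_s$ is an arc parametrized by $t\in[t_-,t_+]$.

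At a point of $\Gamma_s$, let $(\bar z,\bar w)$ solve the unperturbed complementarity problem for the same $y$. This solution satisfies

$$\zeta_i=\max(\xi_i,0),\qquad\xi_{i+1}=\theta|\xi_i|-(\theta/2)^i,\qquad u_j=\max(\alpha_j,0),\qquad v_j=\Lambda|\alpha_j|.$$

Its core variables are at most $3$ in absolute value, and so $s_j\alpha_j\ge1/2$. Therefore it has $v_j\ge\Lambda/2$, and also $u_j\ge1/2$ if $s_j=1$ and $w_j'\ge\gamma/2$ if $s_j=-1$.

For the perturbed solution, we have $(z-\bar z)^T(w-\bar w)\le0$ and $w-\bar w=M(z-\bar z)+O^*(\sigma)$. By part (i), both $z-\bar z$ and $w-\bar w$ are $O^*(\sigma)$. So the variables just listed remain positive. Consequently, on $\Gamma_s$ the perturbed switch equations hold, no other constraint of (7c) or (7d) is active, and $|\zeta|_\infty\le4$.

(iii) *The multipliers.* A vertex on $\Gamma_s$ has $d=3J+k+1$ active constraints. These are the $3J$ switch equations, one member of each pair (7b), and one additional constraint. The latter is a bound on $t$ or the second member of a pair (7b).

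Consider the unperturbed versions of these $d$ constraints, and a direction that changes each of them by at most one. According to which member of the pair $l$ is active, we use

$$\Delta\xi_{l+1}=-\theta\,\Delta\xi_l+2\theta\,\Delta\zeta_l\qquad\text{or}\qquad\Delta\xi_{l+1}=\theta\,\Delta\xi_l+2\theta\,\Delta w_l. \tag{8}$$

The additional constraint gives $|\Delta\xi_i|\le2$ for some $i$, because $\Delta\xi_1=\Delta t$ and $\Delta\xi_i=\Delta\zeta_i-\Delta w_i$. Since $\theta^k\ge1/4$, solving (8) forwards and backwards shows that all the $\Delta\xi_l$ are $O(k)$. This bounds the changes in the core variables, and the switch equations bound the remaining ones. Hence the unperturbed matrix of these constraints has an inverse of size $O^*(1)$. The perturbation therefore changes its inverse, the directions of Step 2 and the multipliers by $O^*(\sigma)$.

We now compute the unperturbed multipliers of the releasable constraints. Releasing the bound on $\eta_j$ leaves the core variables unchanged and decreases $v_j$ by $4\Lambda$. Its multiplier is $2/J>0$.

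Any other releasable constraint is a bound on $t$ or a member of a pair (7b) with both members active. Along its direction, the switch equations and one member of each pair remain zero. By (8), $\Delta\xi_l=\pm\theta^{l-1}\Delta t$, and $\Delta\zeta_l$ is either $0$ or $\Delta\xi_l$. It follows that $|\Delta t|\ge1$ and $|\Delta v_j|\le\Lambda|\Delta t|$. So the multiplier $\lambda$ satisfies

$$|\lambda+\Delta t|\le|\Delta t|/2.$$

If both members of the pair $i$ are active, their directions have $\Delta\xi_i=1$ and $\Delta\xi_i=-1$. The ratio $\Delta\xi_i/\Delta t$ depends only on the pairs $l<i$. Hence exactly one of the two directions has $\Delta t>0$.

It follows that, in the perturbed problem, each vertex of $\Gamma_s$ with $t<t_+$ has exactly one releasable constraint with a negative multiplier. This multiplier is at most $-1/4$, and its edge stays in $\Gamma_s$ and increases $t$. The point with $t=t_-$ is a vertex. From it, every rule visits all the vertices of $\Gamma_s$ and stops at $t_+$, and the run is $k^\kappa$-regular.

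(iv) *The number of vertices.* Choose $s$ as in Theorem 3.2(ii). On $\Gamma_s$, we then have $w_i=\zeta_i-\xi_i+e_i$ with $|e_i|\le\varepsilon$. Put $\tilde\xi_i=\zeta_i-w_i$. By complementarity, $|\tilde\xi_i|=\zeta_i+w_i$, and so

$$\tilde\xi_1=t-e_1,\qquad\tilde\xi_{i+1}=\theta|\tilde\xi_i|-(\theta/2)^i-\theta e_i-e_{i+1}.$$

Let $\tau(t)=2|t|-1$, and let $\tau^{k-1}$ be its $(k-1)$th iterate. By induction,

$$\big|\tilde\xi_k-(\theta/2)^{k-1}\tau^{k-1}(t)\big|\le2k\varepsilon<(\theta/2)^{k-1}.$$

The function $\tau^{k-1}$ takes the values $1$ and $-1$ alternately at $2^{k-1}+1$ equally spaced points of $[-1,1]$. Hence $\tilde\xi_k$ has at least $2^{k-1}$ zeros in the interior of $\Gamma_s$. Each of them has $\zeta_k=w_k=0$ and is a vertex, and this completes the proof. □

For $L=128$, the probability exceeds $0.9$ and the number of pivots is at least $2^{\nu^{1/3}/10-1}$. If $L$ grows slowly with $k$, the probability tends to one.

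The proof covers two further classes of methods. First, some algorithms minimize $f$ over a whole polyhedral branch containing the current point and then change the branch; the exact method of [5] is an example. By part (iii), the far end of each edge of $\Gamma_s$ is the unique minimizer on the branch of that edge, since all the inequality multipliers of the branch are positive there. From the same start, these algorithms solve at least $2^{k-1}$ linear programs.

Second, suppose that the two bounds on each $\eta_j$ are also required to be complementary. This is allowed in the general formulation of [2], although it leaves the positive definite class. The feasible set is then the disjoint union of the arcs $\Gamma_s$, and $f$ decreases strictly along each of them. Hence every continuous feasible path from our starting vertex to a strongly stationary point crosses at least $2^{k-1}$ vertices, even if $f$ is allowed to increase along the path.

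### 4.2 Linear Programs

For $n=0$, the algorithm of Sect. 2 is the simplex method, and the multipliers are the reduced costs of the slack variables. Let $Q=k$, $\zeta_0=0$ and $\mu_i=1+i/k$, and consider

$$\min\quad-\zeta_k, \tag{9a}$$

$$\text{s.t.}\quad\mu_i(\zeta_i-\zeta_{i-1})\ge0,\qquad\mu_i(4^{i-k}-\zeta_i-\zeta_{i-1})\ge0,\qquad i\le k, \tag{9b}$$

$$1\pm\eta_j/Y\ge0,\qquad1+\zeta_{g(j)}/4\pm v_j/(4\Lambda)\ge0,\qquad j\le J. \tag{9c}$$

The constraints (9b) define a Klee–Minty cube [6], in a form close to that of [19]. They are the core rows, and they are listed first, in increasing order of $i$. The switch equations are the constraints of (9c) that give $\eta_j=Ys_j$ and $v_j=\Lambda s_j(4+\zeta_{g(j)})$. So problem (9) has the switch structure, with $\nu=4J+2k\le5Lk^3$.

**Theorem 4.2** *Let $k$, $L$ and $\sigma$ be as in Theorem* 4.1. *With probability at least $1-9/L$, the perturbed problem* (9) *has a vertex from which the simplex method performs at least $2^k-1$ pivots, both with Dantzig's rule and with Bland's rule. The first $2^k-1$ pivots form a $k^\kappa$-regular run.*

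*Proof* Assume the two statements of Theorem 3.2, and fix the corresponding $s$. For $\omega\in\{0,1\}^k$, consider the system formed by the switch equations and one constraint (9b) for each $i$. We take the first constraint if $\omega_i=0$ and the second if $\omega_i=1$.

The unperturbed system has an inverse of size $O^*(1)$, and its solution satisfies $0\le\zeta_i\le4^{i-k}$. At this solution, the other constraint of level $i$ has the value

$$\mu_i(4^{i-k}-2\zeta_{i-1})\ge2\cdot4^{-k},$$

and the other constraints (9c) have values of at least $2$.

The solution $x_\omega$ of the perturbed system is within $O^*(\sigma)$ of this point. In particular, it has $|\zeta|_\infty\le4$, and the other constraints (9c) remain positive. By Theorem 3.2(ii) and induction on $i$, the variable $\zeta_i$ in fact changes by at most $i\varepsilon$. So the other constraints (9b) change by at most $5k\varepsilon<2\cdot4^{-k}$. Hence the $2^k$ points $x_\omega$ are distinct vertices, and releasing the active constraint of level $i$ leads to the vertex in which $\omega_i$ is changed.

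Let $\pi_i=\omega_i+\dots+\omega_k \pmod 2$. Before the perturbation, the multiplier of level $i$ is $-(-1)^{\pi_i}/\mu_i$, and those of the switch equations are zero. The numbers $1/\mu_i$ are at least $1/2$, and they decrease by at least $1/(4k)$ from one level to the next. The perturbation changes the multipliers by $O^*(\sigma)$. Therefore both rules release the least level $i$ with $\pi_i=0$, whenever there is one.

This pivot complements $\pi_1,\dots,\pi_i$, and so it adds one to $\sum_i\pi_i2^{i-1}$. Starting from $\omega=0$, there are $2^k-1$ such pivots. Their regularity follows from the bounds above. □

## 5 Upper Bound for Well-Conditioned Runs

In this section, we show that the exponent $1/3$ cannot be increased for regular runs. The problem (1) is now arbitrary. We assume that $\nu\ge\max(d,5)$, $0<\sigma\le1$ and $\chi\ge1$, and we put

$$P=16\nu^4\chi/\sigma,\qquad D=\lceil\nu^{1/3}\rceil,\qquad\Omega=P^{5D}.$$

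For an index set $T$, let $a_T$ be the matrix with rows $a_i^T$, $i\in T$. Let $\mathcal E$ be the event that all the perturbed data are at most $2\nu$ in absolute value. It fails with probability at most $2(\nu+1)^2e^{-\nu^2/2}$. On $\mathcal E$, we have $\|a_T\|\le4\nu^2$ and $\|c\|\le2\nu^{3/2}$.

A *frame* is a pair $(B,X)$ of disjoint sets of constraints such that $|B|=d$ and $X$ contains no sign constraint. There are at most $3^\nu$ frames. For $S\subseteq B$, the space

$$E_S=\{p\in\mathbb R^{d+1}:\ a_{B\setminus S}\,p=0\}$$

has dimension $|S|+1$. The next theorem states that the points which nearly satisfy $2D$ more equations than a vertex does are all close to one subspace of small dimension.

**Theorem 5.1** *Fix a frame with $|X|\le D^2$. Outside an event of probability at most $P^{-\nu}$, the event $\mathcal E$ implies that there is a subspace $V\subseteq\mathbb R^{d+1}$ with $\dim V<D$ such that*

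$$\operatorname{dist}(p,V)\le\Omega\,\|a_Tp\| \tag{10}$$

*whenever $S\subseteq B$, $T\subseteq X$, $|T|=|S|+2D$ and $p\in E_S$.*

*Proof* We condition on $a_B$. For a subspace $V$ and a set $S$, the space $(V+E_S)\cap V^\perp$ has dimension at most $|S|+1$. Fix a $(1/\Omega)$-net $\mathcal N(V,S)$ of its unit sphere with at most $(3\Omega)^{|S|+1}$ points.

A *chain* is a sequence of triples $(S_i,T_i,e_i)$, where $S_i,T_i$ are as in the statement, $e_i\in\mathcal N(V_{i-1},S_i)$, $V_0=\{0\}$ and $V_i=\operatorname{span}(e_1,\dots,e_i)$. The set of chains does not depend on $a_X$. A chain is *realized* if, for all $i$,

$$\operatorname{dist}(a_{T_i}e_i,\ a_{T_i}V_{i-1})\le2P/\Omega. \tag{11}$$

The vectors $e_i$ are orthonormal, so the vectors $a_Xe_i$ are independent Gaussian vectors with covariance $\sigma^2I$. For $i\le D$, the space $a_{T_i}V_{i-1}$ has codimension at least $|S_i|+D+1$. Given the previous vectors, (11) therefore has probability at most $(P^2/\Omega)^{|S_i|+D+1}$.

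There are at most $(2\nu)^{D^2}\le P^{D^2}$ choices of $(S_i,T_i)$, and $|S_i|+D+1\le D^2$. Summing over the choices of one triple gives at most

$$P^{D^2}(3P^2)^{D^2}\Omega^{-D}\le P^{-D^2}.$$

Hence a realized chain of length $D$ exists with probability at most $P^{-D^3}\le P^{-\nu}$.

Suppose that there is none, and let $V$ be the span of a longest realized chain. If (10) fails, write $p=p_0+\delta e$, where $p_0\in V$, $\delta=\operatorname{dist}(p,V)>0$ and $e$ is a unit vector in $(V+E_S)\cap V^\perp$. Then

$$\operatorname{dist}(a_Te,\ a_TV)\le\|a_Tp\|/\delta<1/\Omega.$$

On $\mathcal E$, a nearest point to $e$ in $\mathcal N(V,S)$ satisfies (11). This extends the chain, which is a contradiction. □

**Theorem 5.2** *With probability at least $1-2^{-\nu}$, every $\chi$-regular run, from any vertex and under any pivot rule, visits at most*

$$\big(16\nu^4\chi/\sigma\big)^{9\lceil\nu^{1/3}\rceil+13}$$

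*vertices.*

*Proof* We assume $\mathcal E$ and proceed in four parts.

(i) *Consequences of regularity.* Each vertex of the run has $\|x\|\le2\nu^{3/2}\chi$. Hence $\|\hat x\|\le P$, and $f$ varies by at most $P$ along the run. The length of a pivot is at most $\chi^2$ times the decrease in $f$. Since $f$ decreases at every pivot, any two vertices $x,x'$ of the run satisfy

$$|\ell_i(x)-\ell_i(x')|\le P^2|f(x)-f(x')|,\qquad i=1,\dots,\nu. \tag{12}$$

Conversely, the bound on the inverse at $x$ gives

$$|f(x)-f(x')|\le P\max\{|\ell_i(x')|:\ i\text{ active at }x\}. \tag{13}$$

(ii) *Nearly active constraints.* For a vertex $x$ of the run and $\epsilon>0$, let $I=I(x,\epsilon)=\{i:\ |\ell_i(x)|\le\epsilon\}$. Among the subsets of $I$ of size $d$ that contain all its sign constraints, choose $B$ whose gradients have the largest absolute determinant. We call $(B,I\setminus B)$ the frame of $I$.

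Express a gradient from $I$ in the basis $B$. By Cramer's rule, the coefficients of the perturbed constraints are at most $1$ in absolute value. Those of the sign constraints are then at most $2\nu^2$. Since $I$ contains the active set of $x$, the gradient matrix of $B$ has an inverse of norm at most $2\nu^3\chi$.

For $i\in I$, the difference between $\ell_i$ and the corresponding combination of the constraints in $B$ is a constant. Evaluating it at $x$ and at the common zero $x_B$ of those constraints gives

$$|\ell_i(x_B)|\le3\nu^3\epsilon. \tag{14}$$

For a fixed frame $(B,X)$ and given $a_B$, the values $\ell_i(x_B)$, $i\in X$, are independent Gaussian variables with variance at least $\sigma^2$. So (14) holds for all $i\in X$ with probability at most $(P\epsilon)^{|X|}$. We exclude this event for all frames with $|X|=D^2$ and $\epsilon=P^{-D-1}$, and for all frames with $|X|=1$ and $\epsilon=P^{-\nu-1}$. We also exclude the exceptional events of Theorem 5.1 for all frames. Together with the failure of $\mathcal E$, the excluded probability is at most

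$$3(3/P)^\nu+2(\nu+1)^2e^{-\nu^2/2}\le2^{-\nu}.$$

These events do not depend on the run. Outside them, every vertex of every $\chi$-regular run satisfies

$$|I(x,P^{-D-1})|<d+D^2,\qquad|I(x,P^{-\nu-1})|=d. \tag{15}$$

By (12) and (15), distinct vertices of the run differ in $f$ by more than $P^{-\nu-3}$.

(iii) *Windows.* Divide the run into at most $2P^{D+4}$ windows, in each of which $f$ varies by at most $P^{-D-3}$. Fix a window and one of its vertices $x^0$, and let $I=I(x^0,P^{-D-1})$. By (12), $I$ contains the active sets of all the vertices of the window. By (15), Theorem 5.1 applies to its frame $(B,X)$ and provides a subspace $V$.

We claim that, for a vertex $x$ of the window and any $\epsilon>0$,

$$|I\cap I(x,\epsilon)|\ge d+2D\quad\Longrightarrow\quad\operatorname{dist}(\hat x,V)\le\Omega P^2\epsilon. \tag{16}$$

In fact, let $S=B\setminus I(x,\epsilon)$, and choose $T\subseteq X\cap I(x,\epsilon)$ with $|T|=|S|+2D$. Let $x'$ be the point at which the constraints in $B\setminus S$ vanish and those in $S$ have the same values as at $x$. Then $\hat x'\in E_S$, and part (ii) gives $\|x-x'\|\le P\epsilon/8$. So $\|a_T\hat x'\|\le P^2\epsilon/2$, and (16) follows from (10).

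(iv) *Counting the vertices of a window.* For a vertex $x$ of the window, let $p$ be the projection of $\hat x$ on $V$. Let $j$ be the largest integer not exceeding $\nu+6$ with $\|\hat x-p\|\le P^{-j}$. Note that $j\ge-1$. The *type* of $x$ is the pair $(j,W)$, where

$$W=\{i:\ |a_i^Tp|\le P^{1-j}\}.$$

For fixed $j$, the set $W$ is determined by the position of $p$ relative to $2\nu$ hyperplanes in $V$. An arrangement of $a$ hyperplanes in dimension at most $D$ has at most $\sum_{i\le D}2^i\binom ai\le(2a+1)^D$ faces. Hence there are at most $(\nu+8)P^D$ types.

Let $x,x'$ have the same type. The active set of $x$ is contained in $W$, and $|\ell_i(x')|\le2P^{1-j}$ for $i\in W$. By (13),

$$|f(x)-f(x')|\le P^{3-j}.$$

If $j=\nu+6$, the type has only one vertex, by part (ii).

If $j<\nu+6$, divide the vertices of the type into at most $2\Omega P^8$ classes, in each of which $f$ varies by at most $P^{-j-5}/\Omega$. Fix a vertex $x$ of a class, and let $\epsilon=P^{-j-3}/\Omega$. By (12), all the active sets of the class are contained in $I\cap I(x,\epsilon)$. Since

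$$\operatorname{dist}(\hat x,V)>P^{-j-1}=\Omega P^2\epsilon,$$

it follows from (16) that this set has fewer than $d+2D$ elements. So the class has at most $\binom{d+2D}{d}\le P^{2D}$ vertices.

Multiplying the bounds on the windows, types, classes and vertices per class gives

$$2P^{D+4}\cdot(\nu+8)P^D\cdot2P^{5D+8}\cdot P^{2D}\le P^{9D+13},$$

and the proof is complete. □

The main conclusion is that Gaussian noise of small inverse polynomial size guarantees the nondegeneracy assumption of CASET, but not a polynomial number of iterations from every starting vertex. No pivot rule repairs this, even when $M$ is positive definite. For $\sigma=\nu^{-C}$ and $\chi=\nu^C$, with any sufficiently large constant $C$, the longest $\chi$-regular run of the worst perturbed problem has $2^{\nu^{1/3+o(1)}}$ pivots. Two questions are not settled here: whether the upper bound holds without regularity, and whether the lower bounds hold for a starting vertex that can be computed efficiently.
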